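\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Proba}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pb}{\bar\Phi}

\title{Sharp truncation bounds for the Ferguson \& Klass algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Ferguson \& Klass algorithm simulates a completely random measure (CRM) by
generating its $M$ largest jumps. The explicit bounds in probability on the
discarded mass $T_M$, due to Brix and to Arbel and Pr\"unster, concern two
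parametric families and are very conservative. We introduce a threshold
$t_m(z)$, computed directly from the L\'evy intensity, and prove that
\[
\Proba\big(T_M>t_{M-1}(z)\big)\le\Pb(z)+\tfrac14\e^{-z^2/2},
\qquad
\Proba\big(T_M\ge t_{M+1}(z)\big)\ge\Pb(z)
\]
for every finite CRM, every $M\ge1$ and every $z>0$, where $\Pb$ is the standard
normal tail. Neither probability can be improved, and neither index can be
replaced by $M$. A companion criterion finds the smallest admissible truncation
level to within one jump. For the stable-beta process we obtain a closed-form
bound, the asymptotics of the best possible bound down to exponentially small
error probabilities, and an explicit formula for the required number of jumps
with bounded remainder.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many priors of Bayesian Nonparametrics are built from a completely random
measure (CRM) $\sum_{i\ge1}J_i\delta_{Z_i}$, and a computer can hold only
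finitely many of its atoms. The representation of \citet{FK} lists the jumps
from the largest downwards. Stopping it after $M$ terms leaves out the mass
$T_M=\sum_{i>M}J_i$, which is the least that any choice of $M$ atoms can leave
out. A user who tolerates an error $t$ with probability $\epsilon$ therefore
needs to know for which $M$ one has $\Proba(T_M>t)\le\epsilon$.

\citet[Theorem A.1]{Brix} gave a sufficient condition for the generalized gamma
process, and \citet[Proposition 4]{AP} gave one for the stable-beta process.
Both arguments control each discarded jump separately and take a union bound.
Arbel and Pr\"unster found the resulting bounds too large to be used, and
proposed instead to choose $M$ by matching simulated and exact moments. Later
work has gone in several directions. \citet{CHHB} bound the $L_1$ distance
between the marginal laws of the data under the exact and the truncated priors.
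\citet{LMC} give an integral formula for the Laplace transform of $T_M$ and, for
power-law intensities, an almost sure equivalent as $M\to\infty$. \citet{IMR}
view $T_M$ as a trimmed subordinator and derive its limit laws under conditions
of extreme value type. \citet{ZD} simulate the discarded mass and keep it as an
additional atom. To our knowledge, no matching upper and lower bounds on the
quantiles of $T_M$ are available for finite $M$.

This paper gives such bounds for all L\'evy intensities. The idea is to cap the
jumps at a height $v$ instead of removing the largest ones. The capped total
mass is infinitely divisible, and after subtraction of $Mv$ it is a lower bound
for $T_M$. Optimizing its Chernoff threshold over $v$ thus suggests a lower
bound for the quantiles of $T_M$. Theorem~\ref{thm:main} shows that the same
quantity is also an upper bound. The price for choosing the best cap among a
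continuum is a shift of one in the index and an additional probability
$\frac14\e^{-z^2/2}$, and this price is exact. For the stable-beta process with
discount parameter $\sigma>0$, the result improves the bound of \citet{AP} by
the asymptotic factor $(2\e/\epsilon)^{1/\sigma}$. For $\sigma=0$ it multiplies
the exponential rate of decay by $2\e/\epsilon$. In both cases no further gain
is possible.

The paper is organized as follows. Sections~\ref{sec:def}--\ref{sec:FK} fix the
notation. Section~\ref{sec:main} states the main theorem and its closed-form
version, and Section~\ref{sec:level} deals with the choice of $M$.
Section~\ref{sec:BNP} specializes the results to the stable-beta and generalized
gamma processes. All proofs are in the Appendix.

\section{Completely random measures}

\subsection{Definition and examples}\label{sec:def}

Let $\tilde\mu=\sum_iJ_i\delta_{Z_i}$ be a CRM on a Polish space $\X$, whose
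pairs $(J_i,Z_i)$ form a Poisson process on $(0,\infty)\times\X$ with L\'evy
intensity $\nu$. Only the jump intensity $\rho(\dd v)=\nu(\dd v,\X)$ matters
below, so $\tilde\mu$ need not be homogeneous. Our only standing assumption is
\begin{equation}\label{eq:standing}
\rho\neq0,\qquad\int_0^\infty\min\{v,1\}\,\rho(\dd v)<\infty .
\end{equation}
The second condition says that $\tilde\mu(\X)$ is almost surely finite. No
moment, density or regular variation is required.

\begin{example}\label{ex:GG}
The generalized gamma process \citep{Brix} has
$\rho(\dd v)=Av^{-1-\sigma}\e^{-\theta v}\dd v$, where $A=a/\Gamma(1-\sigma)$,
$a>0$, $\sigma\in[0,1)$, $\theta\ge0$ and $\sigma+\theta>0$. The stable case
$\theta=0$, to which moment matching does not apply, is allowed.
\end{example}

\begin{example}\label{ex:SB}
The stable-beta process \citep{TG} has
\[
\rho(\dd v)=Av^{-1-\sigma}(1-v)^{c+\sigma-1}\one\{v<1\}\,\dd v,\qquad
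A=\frac{a\,\Gamma(c+1)}{\Gamma(1-\sigma)\Gamma(c+\sigma)},
\]
where $a>0$, $\sigma\in[0,1)$ and $c>-\sigma$. The beta process is the case
$\sigma=0$, for which $A=ac$.
\end{example}

\subsection{Ferguson \& Klass algorithm}\label{sec:FK}

Put $N(v)=\rho([v,\infty))$ and let $f(s)=\sup\{v>0:N(v)>s\}$ be its inverse,
with $\sup\emptyset=0$. The algorithm sets $J_i=f(\xi_i)$, where
$\xi_1<\xi_2<\cdots$ are the points of a unit-rate Poisson process. The tail sum
and its deterministic analogue are
\[
T_M=\sum_{i>M}f(\xi_i),\qquad
R(s)=\int_s^\infty f(y)\,\dd y=\int_0^\infty\big(N(x)-s\big)_+\dd x .
\]
Given $\xi_M=s$, the later points form a unit-rate Poisson process on
$(s,\infty)$. Hence $T_M$ is then a sum of Poisson jumps of size at most $f(s)$,
with mean $R(s)$ and cumulant generating function
\begin{equation}\label{eq:Ks}
K_s(\lambda)=\int_s^\infty\big(\e^{\lambda f(y)}-1\big)\dd y,\qquad\lambda\in\R .
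\end{equation}
For $\epsilon\in(0,1)$ and $t>0$, the best possible bound in probability and the
smallest admissible truncation level are
\[
Q_M(\epsilon)=\min\{t:\Proba(T_M>t)\le\epsilon\},\qquad
M^*(t,\epsilon)=\min\{M\ge0:\Proba(T_M>t)\le\epsilon\}.
\]

\subsection{Two-sided bound for the tail sum}\label{sec:main}

For $v>0$ consider the capped mass $S(v)=\sum_i\min\{J_i,v\}$. It satisfies
\begin{equation}\label{eq:cap}
T_M\ge S(v)-Mv,\qquad
\psi_v(\lambda):=\log\E\big[\e^{\lambda S(v)}\big]
=\lambda\int_0^v\e^{\lambda x}N(x)\,\dd x .
\end{equation}
The inequality is an equality at $v=J_M$. This is the familiar variational
formula for the sum of the $M$ largest terms of a sequence \citep[see][]{OT}.

\begin{definition}
For $z>0$, $v>0$ and $m\ge0$, let
\begin{equation}\label{eq:t}
u_z(v)=\inf_{\lambda>0}\Big\{\frac{z^2}{2\lambda}
+\int_0^v\e^{\lambda x}N(x)\,\dd x\Big\},\qquad
t_m(z)=\sup_{v>0}\big\{u_z(v)-mv\big\}.
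\end{equation}
\end{definition}

Thus $u_z(v)$ is the level at which the Chernoff bound for $S(v)$ equals
$\e^{-z^2/2}$. The threshold $t_m(z)$ is nonnegative, and it is finite for $m>0$
by Proposition~\ref{prop:closed} below. Write $\Pb=1-\Phi$ for the standard
normal tail, let $W_1,W_2$ be independent standard normal variables, and set
\begin{equation}\label{eq:G}
G(z)=\Proba\big((W_1)_+^2+(W_2)_+^2\ge z^2\big)
=\Pb(z)+\tfrac14\e^{-z^2/2}\le\tfrac34\e^{-z^2/2}.
\end{equation}
This is a chi-bar-square tail of the kind met in one-sided testing \citep{Kudo}.

\begin{theorem}\label{thm:main}
For every $\rho$ satisfying \eqref{eq:standing}, every $M\ge1$ and every $z>0$,
\begin{align}
\Proba\big(T_M>t_{M-1}(z)\big)&\le G(z),\label{eq:upper}\\
\Proba\big(T_M\ge t_{M+1}(z)\big)&\ge\Pb(z).\label{eq:lower}
\end{align}
These bounds are optimal in the following sense.
\begin{itemize}
\item[(a)] For each $z>0$, the supremum over $\rho$ and $M$ of the probability
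in \eqref{eq:upper} is $G(z)$, and the infimum of the probability in
\eqref{eq:lower} is $\Pb(z)$.
\item[(b)] Each of \eqref{eq:upper} and \eqref{eq:lower} fails for some $\rho$,
$M$ and $z$ if its threshold is replaced by $t_M(z)$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. In terms of quantiles, the theorem
gives
\begin{equation}\label{eq:quantile}
t_{M+1}(z')\le Q_M(\epsilon)\le t_{M-1}(z)
\qquad\text{whenever } z,z'>0 \text{ and } G(z)\le\epsilon<\Pb(z').
\end{equation}
For $\epsilon=0.01$ one may take $z'=2.32$ and $z=2.71$, whatever the CRM and
the truncation level. The next result avoids the optimization in \eqref{eq:t}.

\begin{prop}\label{prop:closed}
Let $m,z>0$, and let $b>0$ solve $m(b-1+\e^{-b})=z^2/2$. Then
\begin{equation}\label{eq:sandwich}
R(m\e^{-b})\le t_m(z)\le\frac{\e^b-1}{b}\,R(m\e^{-b}).
\end{equation}
Moreover, for $M\ge2$ and $\epsilon\in(0,1)$,
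\begin{equation}\label{eq:closed}
\Proba\Big(T_M\le\frac{\e^b-1}{b}\,R\big((M-1)\e^{-b}\big)\Big)\ge1-\epsilon
\quad\text{for}\quad
b=\sqrt{\frac{2\log(1/\epsilon)}{M-1}}+\frac{\log(1/\epsilon)}{M-1}.
\end{equation}
\end{prop}

When $z\le\sqrt m$, the two sides of \eqref{eq:sandwich} differ by a factor
$1+O(z/\sqrt m)$ that does not depend on $\rho$.

\subsection{Choice of the truncation level}\label{sec:level}

By Theorem~\ref{thm:main}(a), the gap between $\Pb$ and $G$ cannot be closed for
general intensities. If a numerical integration is acceptable, the following
criterion has no gap in probability. For $t>0$ and $M\ge1$ define
\[
p_s(t)=\frac{\int_{-\infty}^0\e^{\lambda t-K_s(\lambda)}\dd\lambda}
{\int_{-\infty}^\infty\e^{\lambda t-K_s(\lambda)}\dd\lambda},\qquad
\pi_M(t)=\int_0^\infty p_s(t)\,\frac{s^{M-1}\e^{-s}}{(M-1)!}\,\dd s,
\]
with $p_s(t)=0$ if $f(s)=0$. All integrands are nonnegative, so the cancellation
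that affects the inversion of a Laplace transform does not occur.

\begin{prop}\label{prop:one}
Under \eqref{eq:standing}, for all $M\ge1$ and $t>0$,
\[
\Proba(T_M>t)\le\pi_M(t)\le\Proba(T_{M-1}>t).
\]
Consequently, for every $\epsilon\in(0,1)$, the first $M\ge1$ with
$\pi_M(t)\le\epsilon$ is either $M^*(t,\epsilon)$ or $M^*(t,\epsilon)+1$.
\end{prop}

\section{Applications to Bayesian Nonparametrics}\label{sec:BNP}

We first compare the new bound with the earlier one, and then determine the
behaviour of $Q_M(\epsilon)$ and $M^*(t,\epsilon)$ when many jumps are used.

\subsection{Explicit bound for the stable-beta process}

In the notation of Example~\ref{ex:SB}, Proposition 4 of \citet{AP} asserts that
$Q_M(\epsilon)\le t_M^\epsilon$, where
\begin{equation}\label{eq:AP}
t_M^\epsilon=
\begin{cases}
\dfrac{2\e A}{\epsilon}\exp\Big(\dfrac1c-\dfrac{\epsilon M}{2\e A}\Big)
&\text{if }\sigma=0,\\[3mm]
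\dfrac{\sigma}{1-\sigma}\Big(\dfrac{2\e A}{\sigma\epsilon}\Big)^{1/\sigma}
\Big(M+\dfrac{2\e A\beta}{\sigma\epsilon}\Big)^{1-1/\sigma}
&\text{if }\sigma\in(0,1),
\end{cases}
\end{equation}
and $\beta=1-\sigma\Gamma(1-\sigma)/(c+\sigma)$.\footnote{The arXiv version
prints $\epsilon^{1/\sigma}$ in place of $\epsilon^{-1/\sigma}$. Its numerical
values correspond to \eqref{eq:AP}.}

To make \eqref{eq:closed} explicit, let $N_0(v)=A\int_v^1x^{-1-\sigma}\dd x$ and
$R_0(s)=\int_0^1(N_0(x)-s)_+\dd x$. For $s\ge0$,
\[
R_0(s)=A\e^{-s/A}\quad\text{if }\sigma=0,\qquad
R_0(s)=\frac{A}{1-\sigma}\Big(1+\frac{\sigma s}{A}\Big)^{1-1/\sigma}
\quad\text{if }\sigma\in(0,1),
\]
while $R_0(s)=R_0(0)-s$ for $s<0$. The integrand of the finite constant
\[
d=A\int_0^1x^{-1-\sigma}\big((1-x)^{c+\sigma-1}-1\big)\dd x
\]
does not change sign. With $d_\pm=\max\{\pm d,0\}$, it follows that
\begin{equation}\label{eq:RR0}
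-d_-\le N-N_0\le d_+\ \text{ on }(0,1],\qquad
R_0(s+d_-)\le R(s)\le R_0(s-d_+).
\end{equation}
Note that $d_+=0$ if $c+\sigma\ge1$. With $b$ as in \eqref{eq:closed}, we obtain
for all $M\ge2$ and $\epsilon\in(0,1)$
\begin{equation}\label{eq:SB}
Q_M(\epsilon)\le\frac{\e^b-1}{b}\,R_0\big((M-1)\e^{-b}-d_+\big).
\end{equation}
Table~\ref{tab} compares \eqref{eq:SB} with \eqref{eq:AP}.

\begin{table}[ht]
\centering
\begin{tabular}{llccc}
\toprule
& & $M=25$ & $M=100$ & $M=500$\\
\midrule
$\sigma=0$ & bound \eqref{eq:AP} & 1411 & 1230 & 589\\
& bound \eqref{eq:SB} & $3.7\times10^{-5}$ & $6.8\times10^{-31}$ & $3.9\times10^{-188}$\\
\midrule
$\sigma=0.5$ & bound \eqref{eq:AP} & 1554 & 1250 & 612\\
& bound \eqref{eq:SB} & 0.21 & 0.028 & 0.0041\\
\bottomrule
\end{tabular}
\caption{Closed-form bounds on $Q_M(0.01)$ for the stable-beta process with
$a=c=1$. The values of \eqref{eq:AP} are those reported by \citet{AP}. The
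values of \eqref{eq:SB} are rounded upwards.}
\label{tab}
\end{table}

The thresholds $t_m(z)$ and the function $R$ can only decrease when $N$
decreases. Hence the upper bounds computed for a prior also hold for the CRM
part of the posterior whenever the update reduces the intensity. This is the
case in the Indian buffet process, where the intensity is multiplied by
$(1-v)^n$ \citep{TG}, and for normalized CRMs, where it is multiplied by
$\e^{-uv}$ given a latent variable $u$ \citep{JLP}.

\subsection{Asymptotics of the best possible bound}

The next result covers Examples~\ref{ex:GG} and~\ref{ex:SB}, and lets the error
probability decay exponentially in $M$.

\begin{prop}\label{prop:asymp}
Suppose that $\rho$ has a density equivalent to $Av^{-1-\sigma}$ as $v\to0$,
with $A>0$ and $\sigma\in[0,1)$. Let $\epsilon_M\in(0,1/2)$ satisfy
$M^{-1}\log(1/\epsilon_M)\to\tau\in[0,\infty)$, and let $b\ge0$ be the unique
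solution of
\begin{equation}\label{eq:b}
b^\sigma\int_0^b(b-y)^{1-\sigma}\e^{-y}\dd y=\tau .
\end{equation}
Then, as $M\to\infty$,
\begin{align*}
\log Q_M(\epsilon_M)&\sim-M\e^{-b}/A&&\text{if }\sigma=0,\\
Q_M(\epsilon_M)&\sim\sigma\Big(\frac A\sigma\Big)^{1/\sigma}
\big(M\e^{-b}\big)^{1-1/\sigma}\int_0^1y^{-\sigma}\e^{by}\dd y
&&\text{if }\sigma\in(0,1).
\end{align*}
The same equivalents hold for the upper bound
$t_{M-1}\big(\sqrt{2\log(1/\epsilon_M)}\big)$.
\end{prop}

For fixed $\epsilon$ one has $b=0$, and for $\sigma>0$ the constant agrees with
the almost sure equivalent of \citet{LMC}. In this case the closed form
\eqref{eq:SB} already attains both equivalents. By contrast, \eqref{eq:AP} is
too large by the factor $(2\e/\epsilon)^{1/\sigma}$ when $\sigma>0$, which is
about $3\times10^5$ for $\sigma=0.5$ and $\epsilon=0.01$. When $\sigma=0$ it
decays at rate $\epsilon/(2\e A)$ instead of $1/A$.

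\subsection{Number of jumps required}

We finally invert the question and let the tolerance $t$ tend to zero.

\begin{prop}\label{prop:second}
Consider the stable-beta process. Fix $\epsilon\in(0,1/2)$, put
$z=\Pb^{-1}(\epsilon)$, and define $M_0$ by $R_0(M_0)=t$. That is, for small
$t$,
\[
M_0=A\log\frac At\quad\text{if }\sigma=0,\qquad
M_0=\frac A\sigma\Big[\Big(\frac{A}{(1-\sigma)t}\Big)^{\sigma/(1-\sigma)}-1\Big]
\quad\text{if }\sigma\in(0,1).
\]
Then, as $t\to0$,
\[
M^*(t,\epsilon)=M_0+z\sqrt{\frac{2M_0}{2-\sigma}}+O(1).
\]
\end{prop}

For $\sigma>0$ the second term is the one predicted by the normal limit of
\citet{IMR}. The proposition shows that all further corrections amount to a
bounded number of jumps.

\appendix

\section{A comparison lemma}\label{app:lemma}

We need an auxiliary estimate for untrimmed sums of bounded jumps. Part (ii)
below is an infinitely divisible counterpart of the signed log-likelihood
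inequalities of \citet{ZS} for the binomial law and of \citet{Har} for other
classical families. The method of differentiating along an exponential family
and using a single crossing comes from those papers. We claim no priority for
the lemma, and prove it in full in the form needed here.

\begin{lemma}\label{lem}
Let $X$ be the sum of the points of a Poisson process on $(0,v]$ whose intensity
$\eta\ne0$ satisfies $\int y\,\eta(\dd y)<\infty$. Put
$K(\lambda)=\int(\e^{\lambda y}-1)\eta(\dd y)$ and, for $t>0$,
\[
r(t)=\Big(2\sup_{\lambda\in\R}\{\lambda t-K(\lambda)\}\Big)^{1/2},\qquad
p(t)=\frac{\int_{-\infty}^0\e^{\lambda t-K(\lambda)}\dd\lambda}
{\int_{-\infty}^\infty\e^{\lambda t-K(\lambda)}\dd\lambda}.
\]
\begin{itemize}
\item[(i)] For $t>0$, $\ \Proba(X\ge t)\le p(t)\le\Proba(X>t-v)$.
\item[(ii)] For $t\ge\E[X]$, $\ \Proba(X\ge t+v/2)\le\Pb(r(t))\le\Proba(X>t-v)$.
\end{itemize}
\end{lemma}

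\begin{proof}
Fix $t>0$. The function $K'$ increases from $0$ to $\infty$, so
$K'(\hat\lambda)=t$ for a unique $\hat\lambda$, and $\e^{\lambda t-K(\lambda)}$
is integrable on $\R$. For a positive function $h$ for which the integrals
converge, set
\[
\mathcal P[h]=\frac{\int_{-\infty}^0h(\lambda)\e^{\lambda t-K(\lambda)}\dd\lambda}
{\int_{-\infty}^\infty h(\lambda)\e^{\lambda t-K(\lambda)}\dd\lambda}.
\]
Comparing the odds $\mathcal P/(1-\mathcal P)$ shows that
\begin{equation}\label{eq:cross}
\sup_{\lambda\le0}\frac{h(\lambda)}{\tilde h(\lambda)}
\le\inf_{\lambda\ge0}\frac{h(\lambda)}{\tilde h(\lambda)}
\quad\Longrightarrow\quad\mathcal P[h]\le\mathcal P[\tilde h].
\end{equation}
Clearly $p(t)=\mathcal P[1]$. We write the other quantities in the same form.

\emph{Tail probabilities.} For $u>0$ let
$F(\lambda)=\E[\e^{\lambda X-K(\lambda)}\one\{X\ge u\}]$. Under the tilted law,
$X$ has mean $K'(\lambda)$ and variance $K''(\lambda)\le vK'(\lambda)$. The
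Markov and Chebyshev inequalities give $F(-\infty)=0$ and $F(\infty)=1$. The
Mecke formula $\E[X\varphi(X)]=\int y\,\E[\varphi(X+y)]\eta(\dd y)$, valid for
measurable $\varphi\ge0$ \citep[Theorem 4.1]{LP}, yields
\begin{align*}
F'(\lambda)&=\e^{-K(\lambda)}\,
\E\big[(X-K'(\lambda))\e^{\lambda X}\one\{X\ge u\}\big]\\
&=\e^{-K(\lambda)}\int y\,
\E\big[\e^{\lambda(X+y)}\one\{X<u\le X+y\}\big]\eta(\dd y).
\end{align*}
Since $\Proba(X\ge u)=F(0)$, there is a finite nonzero measure $B_u$ on
$[u,u+v]$ such that
\[
\Proba(X\ge u)=\mathcal P[h_u],\qquad
h_u(\lambda)=\int_{[u,u+v]}\e^{\lambda(x-t)}B_u(\dd x).
\]
In particular $h_t$ and $\e^{-\lambda v/2}h_{t+v/2}(\lambda)$ are nondecreasing,
and $h_{t-v}$ is nonincreasing if $t>v$.

\emph{The normal tail.} Let $t\ge\E[X]$, so that $\hat\lambda\ge0$. Put
\[
g(\lambda)=K(\lambda)-\lambda t+r(t)^2/2,\qquad
w(\lambda)=\operatorname{sgn}(\lambda-\hat\lambda)\sqrt{2g(\lambda)}.
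\]
Then $g(\hat\lambda)=g'(\hat\lambda)=0$, $g''>0$ and $0\le g'''\le vg''$. The
function $w$ is a smooth increasing bijection of $\R$ with $w'>0$,
$w'(\hat\lambda)^2=g''(\hat\lambda)$ and $w(0)=-r(t)$. Changing variables in the
normal integral gives $\Pb(r(t))=\mathcal P[w']$.

Let $D=2gg''-(g')^2$. Then $D(\hat\lambda)=0$, $D'=2gg'''\ge0$, and
$(\log w')'=D/(2gg')$ away from $\hat\lambda$. Since $D$ and $g'$ have the same
sign, $w'$ is nondecreasing. For $\lambda<\hat\lambda$ we have $D\le0$, hence
$(gg')'\ge3gg''$ and $D'\le\frac{2v}3(gg')'$. Cauchy's mean value theorem then
gives $(\log w')'\le v/3$ on $(-\infty,\hat\lambda)$. For $\lambda>\hat\lambda$
we have $D\ge0$, hence
\[
w'(\lambda)^2=\frac{g'(\lambda)^2}{2g(\lambda)}\le g''(\lambda)
\le w'(\hat\lambda)^2\,\e^{v(\lambda-\hat\lambda)}.
\]
Thus $\e^{\lambda v/2}/w'(\lambda)$ is nondecreasing up to $\hat\lambda$, and
afterwards never falls below its value at $\hat\lambda$. As $\hat\lambda\ge0$,
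the pair $(h_{t+v/2},w')$ satisfies the condition in \eqref{eq:cross}.

\emph{Conclusion.} The left inequalities in (i) and (ii) follow from
\eqref{eq:cross} with the pairs $(h_t,1)$ and $(h_{t+v/2},w')$. If $t>v$, the
pairs $(1,h_{t-v})$ and $(w',h_{t-v})$ give the right inequalities with
$\Proba(X\ge t-v)$ in place of $\Proba(X>t-v)$. These weaker inequalities are
trivial if $t\le v$. Apply them at $t'>t$ and let $t'\downarrow t$, using the
continuity of $p$ and $r$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The function minimized in \eqref{eq:t} tends to infinity as $\lambda\to0$ and as
$\lambda\to\infty$, so it has a minimizer $\lambda_v>0$. The concave function
$\lambda u_z(v)-\psi_v(\lambda)$ is at most $z^2/2$ on $(0,\infty)$, with
equality at $\lambda_v$. Therefore
\begin{equation}\label{eq:dual}
\sup_{\lambda\in\R}\{\lambda u_z(v)-\psi_v(\lambda)\}
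=\lambda_vu_z(v)-\psi_v(\lambda_v)=z^2/2 .
\end{equation}
Also $u_z(v)>\int_0^vN(x)\dd x=\E[S(v)]$.

\paragraph{Lower bound.}
By \eqref{eq:dual} and Lemma~\ref{lem}(ii),
$\Proba(S(v)>u_z(v)-v)\ge\Pb(z)$. By \eqref{eq:cap}, for every $v>0$,
\[
\Proba\big(T_M\ge u_z(v)-(M+1)v\big)\ge\Pb(z).
\]
Letting the threshold increase to its supremum proves \eqref{eq:lower}.

\paragraph{Upper bound.}
Put $t=t_{M-1}(z)$, which we may assume finite, and $m=M-\frac12$. We condition
on $\xi_M$ and use the random cap $v=J_M$. Half of the shift in the index is
spent on the conditional law of $T_M$, and the other half on the law of $\xi_M$.
For $s>0$ define $\zeta(s)\ge0$ by
\[
\frac{\zeta(s)^2}{2}=\sup_{y\ge0}\{my-s(\e^y-1)\}
=\begin{cases}m\log(m/s)-m+s&\text{if }s<m,\\0&\text{if }s\ge m.\end{cases}
\]
Let $H(y)=\Pb(\sqrt{z^2-y^2})$ for $0\le y<z$, and $H(y)=1$ for $y\ge z$. We
claim that
\begin{equation}\label{eq:cond}
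\Proba(T_M>t\mid\xi_M=s)\le H(\zeta(s)).
\end{equation}
This is trivial if $\zeta(s)\ge z$. It is also trivial if $f(s)=0$, since then
$T_M=0\le t$. Otherwise take $v=f(s)$ and $\lambda=\lambda_v$. As $f\ge v$ on
$(0,s]$ and $f\le v$ on $(s,\infty)$,
\[
\psi_v(\lambda)=s(\e^{\lambda v}-1)+K_s(\lambda).
\]
The definition of $t$ gives $t-v/2\ge u_z(v)-mv$. Hence, by \eqref{eq:dual},
\[
\lambda(t-v/2)-K_s(\lambda)
\ge\frac{z^2}2-\big[m\lambda v-s(\e^{\lambda v}-1)\big]
\ge\frac{z^2-\zeta(s)^2}{2}>0 .
\]
Since $K_s(\lambda)\ge\lambda R(s)$, the point $t-v/2$ exceeds the conditional
mean $R(s)$. The conditional jump intensity is nonzero because $f$ is
right-continuous. Lemma~\ref{lem}(ii), applied at $t-v/2$, now gives
\eqref{eq:cond}.

Next fix $y>0$, and let $s\in(0,m)$ solve $\zeta(s)=y$. Let $\Pi_s$ denote a
Poisson variable with mean $s$. Lemma~\ref{lem}(ii), with $\eta=s\delta_1$ and
at the point $m$, gives
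\[
\Proba\big(\zeta(\xi_M)\ge y\big)=\Proba(\xi_M\le s)
=\Proba\big(\Pi_s\ge m+\tfrac12\big)\le\Pb(y).
\]
So $\zeta(\xi_M)$ is stochastically smaller than $(W_1)_+$. Finally,
$H(y)=\Proba(y^2+(W_2)_+^2\ge z^2)$ is nondecreasing, whence
\[
\Proba(T_M>t)\le\E\big[H(\zeta(\xi_M))\big]\le\E\big[H((W_1)_+)\big]=G(z).
\]

\paragraph{Optimality of $G$.}
We construct intensities for which all caps in an interval are asymptotically
equally good. Fix $z>0$ and a finite set $\mathcal V\subset(0,\infty)$, and let
$L=\max\mathcal V$. For $M>z^2$ define $\rho$ by
\[
N(x)=M^3\,\one\{x\le1/M\}
+\Big(M-\frac{z\sqrt M\,x}{\sqrt{1+x^2}}\Big)\one\{x\le L\},
\]
and let $M\to\infty$. For $v\le L$ take $\lambda=z/\sqrt{M(1+v^2)}$ in
\eqref{eq:t}, and use $\e^{\lambda x}=1+\lambda x+O(x^2/M)$. Uniformly in
$v\le L$,
\begin{align*}
u_z(v)&\le\frac{z^2}{2\lambda}+M^2+Mv+\frac{\lambda M(1+v^2)}2
-z\sqrt M\big(\sqrt{1+v^2}-1\big)+O(1)\\
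&=M^2+Mv+z\sqrt M+O(1).
\end{align*}
For large $M$ one has $u_z(v)=u_z(L)$ for all $v>L$. Therefore
$t_{M-1}(z)\le M^2+z\sqrt M+O(1)$.

For $v\in\mathcal V$ and large $M$,
$\E[S(v)]=M^2+Mv-z\sqrt M(\sqrt{1+v^2}-1)$. Writing
$\bar S(v)=(S(v)-\E[S(v)])/\sqrt M$, we obtain from \eqref{eq:cap}
\[
T_M-t_{M-1}(z)\ge\sqrt M\,\max_{v\in\mathcal V}
\big\{\bar S(v)-z\sqrt{1+v^2}\big\}-O(1).
\]
The measure $\rho$ has an atom of mass $M^3$ at $1/M$, an atom of mass
$M-O(\sqrt M)$ at $L$, and remaining mass $O(\sqrt M)$. The last part
contributes a variance $O(M^{-1/2})$ to $\bar S(v)$. The central limit theorem
for the two Poisson counts shows that $(\bar S(v))_{v\in\mathcal V}$ converges
in law to $(W_2+vW_1)_{v\in\mathcal V}$. Hence
\[
\liminf_{M\to\infty}\Proba\big(T_M>t_{M-1}(z)\big)\ge
\Proba\Big(\max_{v\in\mathcal V}\frac{W_2+vW_1}{\sqrt{1+v^2}}>z\Big).
\]
As $\mathcal V$ increases to the positive rationals, the last event increases to
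$\{(W_1)_+^2+(W_2)_+^2>z^2\}$, which has probability $G(z)$.

\paragraph{Optimality of $\Pb$ and of the indices.}
Take $\rho=s\delta_1$ and $M=1$, so that $T_1=(\Pi_s-1)_+$. Let $k>s$ be related
to $z$ by $k\log(k/s)-k+s=z^2/2$. Then $u_z(v)=k\min\{v,1\}$ and
$t_m(z)=(k-m)_+$. If $z$ is fixed and $s\to\infty$, then $k=s+z\sqrt s+O(1)$ and
\[
\Proba\big(T_1\ge t_2(z)\big)=\Proba(\Pi_s\ge k-1)\to\Pb(z).
\]
This completes the proof of (a).

If $1<k<2$, both events $\{T_1>t_1(z)\}$ and $\{T_1\ge t_1(z)\}$ equal
$\{\Pi_s\ge2\}$, whose probability is equivalent to $s^2/2$ as $s\to0$. For
$k=3/2$ one has $\Pb(z)=s^{3/2+o(1)}$, so \eqref{eq:lower} fails with the
threshold $t_1(z)$. For $k=2$ one has $G(z)\sim\e^2s^2/16$, and $\e^2/16<1/2$.
By continuity, \eqref{eq:upper} fails with the threshold $t_1(z)$ if $s$ is
small and $k<2$ is then chosen close enough to $2$. This proves (b). \qed

\section{Proofs of Propositions~\ref{prop:closed}--\ref{prop:second}}

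\begin{proof}[Proof of Proposition~\ref{prop:closed}]
Put $q=m\e^{-b}$. For all $y>0$,
\begin{equation}\label{eq:tangent}
z^2/2+q(\e^y-1)=m(b-1+\e^{y-b})\ge my,
\end{equation}
with equality at $y=b$. Take $\lambda=b/v$ in \eqref{eq:t}. Since
$\e^{\lambda x}$ increases and $N$ decreases, Chebyshev's integral inequality
gives
\[
u_z(v)\le\frac{z^2v}{2b}+\frac{\e^b-1}b\int_0^vN(x)\dd x
\le\frac{z^2v}{2b}+\frac{\e^b-1}b\big(qv+R(q)\big)
=mv+\frac{\e^b-1}bR(q).
\]
This is the upper bound in \eqref{eq:sandwich}. The lower bound is trivial if
$f(q)=0$. Otherwise take $v=f(q)$, so that $N\ge q$ on $(0,v)$ and
$\int_0^v(N(x)-q)\dd x=R(q)$. By \eqref{eq:tangent}, for every $\lambda>0$,
\[
\frac{z^2}{2\lambda}+\int_0^v\e^{\lambda x}N(x)\dd x
\ge\frac{z^2/2+q(\e^{\lambda v}-1)}\lambda+R(q)\ge mv+R(q).
\]

For \eqref{eq:closed}, write $b=x+x^2/2$ with
$x=\sqrt{2\log(1/\epsilon)/(M-1)}$. The inequality $\e^{-x-x^2/2}\ge1-x$ shows
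that $z^2/2:=(M-1)(b-1+\e^{-b})\ge\log(1/\epsilon)$. Thus $G(z)\le\epsilon$, and
the claim follows from \eqref{eq:upper} and \eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
If $f(s)>0$, Lemma~\ref{lem}(i) with $v=f(s)$ gives
\[
\Proba(T_M>t\mid\xi_M=s)\le p_s(t)\le\Proba(T_M+J_M>t\mid\xi_M=s).
\]
If $f(s)=0$, all three terms vanish. Since $T_M+J_M=T_{M-1}$, integration over
$s$ gives the two inequalities. The first shows that $\pi_M(t)>\epsilon$ for
$1\le M<M^*$, and the second shows that $\pi_{M^*+1}(t)\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:asymp}]
Apply \eqref{eq:quantile} with $z=\sqrt{2\log(1/\epsilon_M)}$ and
$z'=(1-1/M)\Pb^{-1}(\epsilon_M)$. Both $z^2/(2M)$ and $z'^2/(2M)$ tend to
$\tau$. It is therefore enough to prove the stated equivalents for $t_m(z)$ when
$m\to\infty$ and $\tau_m:=z^2/(2m)\to\tau$.

If $\sigma=0$, then $\log R(s)\sim-s/A$ and \eqref{eq:b} reads
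$b-1+\e^{-b}=\tau$, so \eqref{eq:sandwich} gives the result. If $\sigma>0$, then
$R(s)\sim\frac\sigma{1-\sigma}(A/\sigma)^{1/\sigma}s^{1-1/\sigma}$, and
\eqref{eq:sandwich} settles the case $\tau=0$.

Now let $\sigma>0$ and $\tau>0$. Put $c_m=(A/(\sigma m))^{1/\sigma}$ and
$n_m(y)=N(c_my)/m$, so that $y^\sigma n_m(y)\to1$ uniformly on every interval
$(0,L]$. Rescaling \eqref{eq:t} gives
\[
\frac{t_m(z)}{mc_m}=\sup_{v>0}\{U_m(v)-v\},\qquad
U_m(v)=\inf_{\lambda>0}\Big\{\frac{\tau_m}\lambda
+\int_0^v\e^{\lambda y}n_m(y)\dd y\Big\}.
\]
Define $U$ in the same way from $\tau$ and $y^{-\sigma}$. The choice
$\lambda=2\tau/v$ yields
\[
\frac{U_m(v)}v\le\frac{\tau_m}{2\tau}+\frac{\e^{2\tau}}v\int_0^vn_m(y)\dd y,
\]
and the right side is nonincreasing in $v$. Hence there is $L$ such that
$U_m(v)<v$ for all $v\ge L$ and all large $m$, and likewise $U(v)<v$ for
$v\ge L$. On $(0,L]$ the function $U$ is bounded and $U_m/U\to1$ uniformly. It
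follows that $t_m(z)/(mc_m)\to\sup_v\{U(v)-v\}$.

We have $U(0+)=0$, and $U(v)\ge v^{1-\sigma}/(1-\sigma)>v$ for small $v$. So the
supremum is attained at some $v\in(0,L)$. The minimizer $\lambda$ in $U(v)$ is
the unique solution of
$\lambda^2\int_0^vy^{1-\sigma}\e^{\lambda y}\dd y=\tau$. It is a smooth function
of $v$, and $U'(v)=\e^{\lambda v}v^{-\sigma}$. At a maximizer, with
$b=\lambda v$, we thus have
\[
v=\e^{b/\sigma},\qquad\tau=b^2\e^{-b}\int_0^1y^{1-\sigma}\e^{by}\dd y .
\]
The second equation is \eqref{eq:b}, whose left side increases strictly from $0$
to $\infty$. With $I=\int_0^1y^{-\sigma}\e^{by}\dd y$, integration by parts
gives $\tau/b=1-(1-\sigma)\e^{-b}I$. Therefore
\[
U(v)-v=v\big(\tau/b+\e^{-b}I-1\big)=\sigma\,\e^{b(1/\sigma-1)}I,
\]
which is the required constant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:second}]
By \eqref{eq:RR0}, redefining $M_0$ through $R(M_0)=t$ changes it by $O(1)$, and
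we do so. Let $\omega=\sigma/(2-\sigma)$, so that $1+\omega=2/(2-\sigma)$. With
$v=f(s)$, the first part of \eqref{eq:RR0} gives $Av^{-\sigma}=\sigma s+O(1)$.
Hence, uniformly in $s>0$,
\[
V(s):=\frac1{v^2}\int_0^vx^2\rho(\dd x)
=\frac{Av^{-\sigma}}{2-\sigma}+O(1)=\omega s+O(1).
\]

For the lower bound take $v=f(M_0)$. Then $\int_0^vN(x)\dd x=M_0v+t$ and
$2\int_0^vxN(x)\dd x=v^2(M_0+V(M_0))$. Using $\e^{\lambda x}\ge1+\lambda x$ in
\eqref{eq:t}, we find
\[
t_{M+1}(z')\ge t+v\Big(M_0+z'\sqrt{M_0+V(M_0)}-M-1\Big).
\]
If the bracket is positive for some $z'\in(0,z)$, then \eqref{eq:lower} gives
$\Proba(T_M>t)>\epsilon$. Hence
\[
M^*(t,\epsilon)\ge M_0+z\sqrt{M_0+V(M_0)}-1=M_0+z\sqrt{(1+\omega)M_0}+O(1).
\]

For the upper bound let $Y=(T_M-R(\xi_M))/f(\xi_M)$. Since $f$ is nonincreasing,
$t-R(s)\ge(s-M_0)f(s)$ for all $s>0$. So $T_M>t$ implies
$Y-(\xi_M-M)>M-M_0$. We claim that
\begin{equation}\label{eq:BE}
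\sup_x\Big|\Proba\big(Y-(\xi_M-M)>x\big)
-\Pb\Big(\frac{x}{\sqrt{(1+\omega)M}}\Big)\Big|=O(M^{-1/2}).
\end{equation}
Given $\xi_M=s$, the variable $Y$ is a centred Poisson sum with jumps at most
$1$ and variance $V(s)$. The Berry--Esseen inequality for such sums
\citep{Lane} bounds its Kolmogorov distance from $\mathcal N(0,V(s))$ by
$CV(s)^{-1/2}$, with $C$ absolute.

Suppose $\sigma>0$. Replacing the variance $V(s)$ by $\omega M$ costs at most a
constant times $|V(s)/(\omega M)-1|$. Both errors have expectation $O(M^{-1/2})$
on $\{\xi_M\ge M/2\}$, and the complement of this event has probability at most
$4/M$. So $Y$ may be replaced in \eqref{eq:BE} by an $\mathcal N(0,\omega M)$
variable independent of $\xi_M$. Suppose instead $\sigma=0$. Then $V$ is bounded
by a constant $C'$. By Chebyshev's inequality, replacing $Y$ by $0$ costs at
most $\E[\min\{1,C'(\xi_M-M+x)^{-2}\}]$. This is $O(M^{-1/2})$ uniformly in $x$,
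because the density of $\xi_M$ is $O(M^{-1/2})$. In both cases \eqref{eq:BE} now
follows from the classical Berry--Esseen inequality for $\xi_M$.

Finally take $M=\lceil M_0+z\sqrt{(1+\omega)M_0}\,\rceil+k$ with a fixed integer
$k$. As $t\to0$,
\[
M-M_0-z\sqrt{(1+\omega)M}\ge k-\tfrac12z^2(1+\omega)-o(1).
\]
Since $\Pb'(z)<0$ and the constant in \eqref{eq:BE} does not depend on $k$, a
large enough $k$ gives $\Proba(T_M>t)\le\Pb(z)=\epsilon$ for all small $t$.
\end{proof}

\end{document}
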